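# Black-Box Variational Inference as Convex Optimization beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoffman & Ma (2020) proved that natural-gradient black-box variational inference (BBVI) converges on centered Gaussian targets. Later global guarantees cover log-concave targets. We show that a weaker property suffices. The centered Gaussian variational objective is geodesically convex whenever the potential is a convex function plus terms $\phi(N(\theta))$, where $N$ is any seminorm and $\phi(e^u)$ is convex and nondecreasing in $u$. This includes Student-$t$ targets, products of heavy-tailed experts and bridge priors. Under a moment condition that these examples satisfy, BBVI reaches the global optimum from polynomially many log-density values, with polylogarithmic dependence on the condition number and no smoothness assumption. For symmetric targets, a polynomial bound persists when the center is unknown. The condition on $\phi$ is sharp: every nondecreasing $\phi$ of moderate growth that violates it forces exponentially many queries for all algorithms.

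## 1. Introduction

Black-box variational inference fits a tractable distribution $q$ to a posterior $p\propto e^{-U}$ on $\mathbb R^d$ by stochastic descent on $\mathrm{KL}(q\|p)$. To compare it with Langevin dynamics, Hoffman & Ma (2020, Theorem 1) analyzed the score-function natural-gradient method with $p$ and $q$ both centered Gaussians. Their iteration bound and minibatch size amount to $\widetilde O(\kappa^2d^2/\epsilon)$ evaluations of $U$ for accuracy $\epsilon$ at condition number $\kappa$. The theorem assumes a noise bound that they verify near the optimum. They close by asking what happens for non-convex potentials.

The theory has since been extended to log-concave targets (Lambert et al., 2022; Diao et al., 2023; Domke et al., 2023; Kim et al., 2023). For smooth, strongly convex $U$, Kim et al. (2026) obtain a leading term of $d\kappa/\epsilon$ Hessian evaluations, Park et al. (2026) give accelerated rates and a $\kappa^{1-o(1)}$ query lower bound, and Lai & Chen (2026) replace $\kappa$ by an affine-invariant condition number. To our knowledge, convexity of $U$ underlies all existing polynomial guarantees of global optimality. Without it, the known results give approximate stationary points (Diao et al., 2023; Kim et al., 2023; Sun et al., 2025).

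We therefore ask: *for which non-convex potentials can BBVI still find the best Gaussian approximation efficiently?* We answer this for symmetric potentials built from penalties $\phi(N(\theta))$ on seminorms $N$:

- If $\phi(e^u)$ is convex, the objective is geodesically convex in the covariance (Proposition 1). BBVI then converges globally, with $\kappa$ entering only through logarithms (Theorem 1). It also finds an unknown center in polynomially many evaluations (Theorem 2).
- If $\phi(e^u)$ is not convex, every algorithm needs $e^{\Omega(d)}$ queries in the worst case, even to come within $\Omega(d)$ of the optimum (Theorem 3).

In this class, tractability is thus decided by convexity in the logarithm of the scale. Heavy tails, cusps and unbounded negative curvature are all compatible with it.

## 2. Centered VI as an Implicit Convex Program

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\gamma$ for the standard Gaussian measure, and $z\sim\gamma$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

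A *profile* is a continuous nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. It is *scale-convex* if $u\mapsto\phi(e^u)$ is convex. For differentiable $\phi$, this says that $r\phi'(r)$ is nondecreasing. We call $U$ *admissible with center $m_*$* if $e^{-U}$ is integrable and

$$U(m_*+\theta)=U_0(\theta)+\sum_i\phi_i(N_i(\theta)).\tag{1}$$

Here $U_0$ is even and convex with $U_0(0)=0$, the $N_i$ are finitely many nonzero seminorms, and the $\phi_i$ are scale-convex profiles. Our algorithms see only values of $U$, never this decomposition.

For invertible $S$, put $F(m,S)=\mathrm{KL}(\mathcal N(m,SS^\top)\|p)$.

**Proposition 1.** *Let $U$ be admissible, with finite expectation under every Gaussian. For every invertible $S$ and symmetric $Y$, the function $t\mapsto F(m_*,Se^{tY})$ is convex.*

The usual proof of convexity (Challis & Barber, 2013) treats each sample $z$ separately and needs $U$ to be convex. We instead treat each *quantile* of $\log N_i$ separately, using the Gaussian (B)-theorem of Cordero-Erausquelin et al. (2004).

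Two earlier ideas are related. Bobkov (2011) used the (B)-theorem to study the position of a convex body that maximizes its Gaussian measure. Scale-convexity is the known condition for geodesic convexity of M-estimators of scatter (Wiesel, 2012; Dümbgen & Tyler, 2016). For Euclidean seminorms, our objective can be rewritten as such an M-estimation objective (see Appendix A.2).

### 2.1. Gradient Estimates and Preconditioning

Around $q=\mathcal N(m,SS^\top)$, use coordinates $x=(a,Y)$ with $Y$ symmetric, and set $F_q(x)=F(m+Sa,Se^Y)$. Let

$$R(z)=U(m+Sz)-\tfrac12\|z\|^2,$$

which equals $\log(q/p)$ up to a constant. The gradient $g=(g_a,g_Y)=\nabla F_q(0)$ is $\mathbb E[R(z)\,(z,\ zz^\top-I)]$. Two independent draws give the unbiased leave-one-out estimate (see Richter et al., 2020)

$$\hat g=\tfrac12\big(R(z)-R(z')\big)\big(z-z',\ zz^\top-z'z'^\top\big).\tag{2}$$

With the mean fixed at zero, our update is

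$$S\leftarrow\Pi\big(S\exp(-\mathrm{clip}(h\hat g_Y))\big),\qquad \mathrm{clip}(Y)=\frac{Y}{\max\{1,\|Y\|\}}.\tag{3}$$

The map $\Pi$ projects the covariance onto a geodesically convex set, in the distance

$$\mathrm{dist}(\Sigma,\Sigma')=\tfrac12\big\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\big\|,$$

and returns any square root of the result.

Apart from the baseline and the safeguards, (3) agrees to first order in $h$ with update (15) of Hoffman & Ma, after rescaling the step. The exponential form comes from natural evolution strategies (Glasmachers et al., 2010). Che et al. (2026) and Lai & Chen (2026) also analyze it for VI.

## 3. Implications

The profiles $\log(1+r^2)$, $\log(1+r)$ and $r^\alpha$ for $\alpha>0$ are scale-convex. Admissible targets therefore include multivariate Student-$t$ laws, overcomplete products of Student-$t$ experts, and grouped bridge priors with arbitrary norms.

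Centered VI depends only on the even part of $U$. So when the mean is fixed at zero, a convex $U_0$ that is not even is also covered, by querying $\frac12(U(\theta)+U(-\theta))$.

To control the gradient noise, we assume that for some $K\ge1$ and every Gaussian $q$,

$$\|U\|_{L^4(q)}\le K(d+\mathbb E_qU)<\infty.\tag{4}$$

**Lemma 1.** *Let $U(m_*+\theta)=\sum_iw_i\phi_i(N_i(\theta))$, with weights $w_i>0$ and arbitrary profiles.*

1. *If $\phi_i(2r)\le D\phi_i(r)$ for all $i,r$, then (4) holds with $K=C_D$, a constant depending only on $D$.*
2. *If $\phi_i(2r)\le D(1+\phi_i(r))$ for all $i,r$, then it holds with $K=C_D(1+\sum_iw_i/d)$.*
3. *Adding a term $U_0$ with $N^2\le U_0\le BN^2$, for a seminorm $N$, replaces $K$ by $\max\{K,CB\}$.*

Thus $K=O(1)$ for the examples above with bounded exponents, whatever their weights, seminorms and number of terms.

Let $q_*=\mathcal N(m_*,\Sigma_*)$ be an optimal Gaussian, and define

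$$\Gamma(q)=\mathrm{KL}(q\|p)-\mathrm{KL}(q_*\|p),\qquad \rho(q)=\mathrm{dist}(\mathrm{Cov}(q),\Sigma_*).$$

We call $\mu\in(0,1]$ a *growth constant* if $\Gamma\ge\mu\rho^2$ for all Gaussians with mean $m_*$ and $\rho\le1$. Global convergence does not need one, but the faster rate does.

**Lemma 2.** *Suppose that $U$ is admissible and satisfies (4), that each $N_i(\theta)=\|A_i\theta\|$ is Euclidean, and that each $\phi_i(r^{1/\alpha})$ is convex in $r$ for a common $\alpha\in(0,1]$. Then $\alpha/3$ is a growth constant. A multivariate Student-$t$ target with $\nu$ degrees of freedom and $d\ge3$ has growth constant $c\nu/(d+\nu)$.*

## 4. Convergence of VI

We first treat the centered family of Hoffman & Ma, then free the mean, and finally show that scale-convexity cannot be dropped. The algorithms are given bounds on the constants in each statement.

### 4.1. Convergence with a Known Center

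Let $m_*=0$ and start from $q_0=\mathcal N(0,I/\kappa)$. Assume that

$$\kappa^{-1}I\preceq\Sigma_*\preceq I,\qquad \mathbb E_{q_0}U\le d.\tag{5}$$

Whenever an optimum exists, this holds for large enough $\kappa$ after rescaling $\theta$. For a Gaussian target, $\kappa$ can be taken to be its condition number. Put

$$\ell=1+\log\kappa,\qquad \sigma=\big\|\log(q_*/p)-\mathrm{KL}(q_*\|p)\big\|_{L^4(q_*)}.$$

We run (3) in stages of two kinds.

- A *global stage* projects by clipping the eigenvalues of the covariance to $[\kappa^{-1},1]$. It uses step size $h/\hat b$, where $\hat b$ averages $d+U$ over $\lceil64K^2\log(1/h)\rceil$ fresh draws from the current $q$. It returns a uniformly random iterate.
- A *local stage* projects onto a ball of small absolute radius around its starting point and uses a constant step size. It returns a uniformly random iterate from its second half.

**Theorem 1.** *Let $U$ be admissible with center $0$ and satisfy (4) and (5). Let $0<\epsilon\le1$. Each of the following returns $q$ with $\Gamma(q)\le\epsilon$, with probability at least $0.9$.*

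*(a) One global stage, using $\widetilde O(K^4d^5\ell^5/\epsilon^2)$ evaluations of $U$.*

*(b) Given a growth constant $\mu$, a sequence of global stages followed by one local stage, using*

$$\widetilde O\Big(\frac{K^4d^4\ell^3}{\mu^2}\Big)+O\Big(\Big(\frac{d^2}{\mu^2}+\frac{d^2\sigma^2}{\mu\epsilon}\Big)\log\frac2\epsilon\Big)$$

*evaluations. The first term is absent if one starts within a small absolute distance of $\Sigma_*$.*

*Here $\widetilde O$ hides powers of $\log(2Kd\ell/\epsilon)$ in (a) and of $\log(2Kd\ell/\mu)$ in (b). One always has $\sigma\le CKd\ell$.*

For a Gaussian target, $K=O(1)$, $\mu=1/3$ and $\sigma=0$, and the output of (b) also satisfies $\mathrm{KL}(p\|q)\le C\epsilon$. The warm-start cost $\widetilde O(\kappa^2d^2/\epsilon)$ of Hoffman & Ma becomes $O(d^2\log(2/\epsilon))$, and a cold start adds a term polylogarithmic in $\kappa$. The $1/\epsilon$ rate for noise of fixed size does not apply, because the noise in (2) vanishes at the optimum. Kim et al. (2024) proved the analogous effect for the sticking-the-landing estimator, with polynomial dependence on $\kappa$.

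A Gaussian target can also be recovered by interpolation, so the main content of Theorem 1 lies elsewhere. For example, it keeps the $\widetilde O(1/\epsilon)$ rate for Cauchy targets and for $p\propto\exp(-\sum_i\|A_i\theta\|^{1/2})$, neither of which is log-concave.

### 4.2. Convergence with an Unknown Center

With a free mean, geodesic convexity in the Fisher metric fails even for Gaussian targets (Lai & Chen, 2026, Remark 2.2). We use symmetry in its place. Margossian & Saul (2025) showed that VI recovers a center of symmetry, with uniqueness under log-concavity. Here Anderson's inequality (1955) replaces that assumption.

Let $q_0$ be any Gaussian, and let $\beta\in(0,1]$ and $\Delta\ge d$ satisfy

$$\max\big\{\mathrm{KL}(q_0\|p),\ \log\sup p,\ \log\mathbb E_p\|\theta-m_*\|^\beta\big\}\le\Delta.\tag{6}$$

**Theorem 2.** *Let $U$ be admissible with unknown center and satisfy (4) and (6). Then every stationary point of $F$ is a global minimizer. For $0<\epsilon\le1$, normalized descent in $(m,S)$ with minibatch averages of (2), started at $q_0$, returns $q$ with $\Gamma(q)\le\epsilon$ with probability at least $0.9$. It uses $\mathrm{poly}(d,K,\Delta,1/\beta,1/\epsilon)$ evaluations of $U$.*

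### 4.3. Sample Complexity without Scale-Convexity

For the lower bound, a query returns $U(\theta)$ and, if $\theta\ne0$, all derivatives that exist at $\theta$.

**Theorem 3.** *Let $\phi$ be a profile that is not scale-convex and satisfies $\phi(2r)\le D(1+\phi(r))$. There are $k\in\mathbb N$ and $w,c>0$, depending only on $\phi$, such that the following holds for all large $d=kn$. For every randomized algorithm making at most $e^{cd}$ queries, there is a norm $N$ such that on the target*

$$U(\theta)=N(\theta)^2+w\sum_{j=1}^n\phi(\|\theta_j\|),\qquad\theta=(\theta_1,\dots,\theta_n)\in(\mathbb R^k)^n,$$

*the Gaussian it returns has $\Gamma\ge cd$ with probability at least $0.9$. This target satisfies (4) and (6) with $K=O_\phi(1)$, $\beta=1$, $\Delta=O_\phi(d)$ and $q_0=\gamma$.*

These targets meet every hypothesis of Theorem 2 except scale-convexity. The two theorems therefore classify all profiles obeying this growth bound. For instance, $\log(1+r^2)$ is tractable, while $\min\{r,1\}$ and $r^2/(1+r^2)$ are not.

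## 5. Discussion

The convergence theorem of Hoffman & Ma extends beyond log-concavity, and we have located the boundary of that extension among seminorm penalties. The tractable side includes Student-$t$ targets, on which the Langevin diffusion is not geometrically ergodic (Roberts & Tweedie, 1996). Our guarantees concern the best Gaussian approximation, which does not reproduce such tails.

We do not claim that the powers of $d$, or the $\epsilon^{-2}$ in Theorem 1(a), are optimal. For well-conditioned log-concave targets with derivative access, the bounds cited in the introduction have better dimension dependence. Penalties with different centers, as in robust regression, fall outside (1).

## A. Proofs for convergence of variational inference

Anderson's inequality states that $t\mapsto\gamma(\mathcal K+tv)$ is nonincreasing on $[0,\infty)$ for every symmetric convex set $\mathcal K$ and vector $v$. Each term in (1) has symmetric convex sublevel sets, even without scale-convexity. Hence

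$$t\mapsto\mathbb E\,U(m_*+S(tv+z))\ \text{ is nondecreasing on }[0,\infty).\tag{7}$$

In particular, $F(m,S)\ge F(m_*,S)$.

We also need a dimension-free change of measure. For $x=(a,Y)$, let $\gamma_x=\mathcal N(a,e^{2Y})$ and $P_x=\log(d\gamma_x/d\gamma)$.

**Lemma 3.** *There is an absolute $c_0\in(0,1]$ such that for $\|x\|\le c_0$:*

1. *$\|P_x\|_{L^4(\gamma)}\le C\|x\|$, and $\|f\|_{L^3(\gamma_x)}\le2\|f\|_{L^4(\gamma)}$ for every $f$.*
2. *The gradient of $F_q$ at $x$ and the operator norm of its Hessian are at most $C(1+\|R-\mathbb ER\|_{L^2(\gamma)})$.*

**Proof of Lemma 3** Expanding the Gaussian density gives

$$P_x(z)=\tfrac12\langle I-e^{-2Y},zz^\top-I\rangle+\langle e^{-2Y}a,z\rangle+\tfrac12\mathrm{tr}(I-e^{-2Y}-2Y)-\tfrac12a^\top e^{-2Y}a.$$

For $\|x\|\le1$, the matrix, vector and scalar coefficients have norm $O(\|x\|)$. Their first two derivatives along unit directions are $O(1)$. The same bounds therefore hold for $P_x$ and its directional derivatives $P',P''$ in $L^2(\gamma)$.

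Gaussian hypercontractivity gives $\|P\|_{L^j}\le j\|P\|_{L^2}$ for polynomials of degree at most two and $j\ge1$. Summing the exponential series shows that $\mathbb Ee^{4|P_x|}\le2$ when $\|x\|\le c_0$. Part 1 follows from Hölder's inequality.

The derivatives $e^{P_x}P'$ and $e^{P_x}(P'^2+P'')$ of the density have mean zero and $L^2(\gamma)$ norm $O(1)$. Part 2 follows by Cauchy–Schwarz from

$$F_q(x)=\tfrac12\|a\|^2+\tfrac12\mathrm{tr}(e^{2Y}-I-2Y)+\mathbb E[Re^{P_x}]+\text{const}.\qquad\square$$

The last display also gives the formula for $g$ in Section 2.1. Applying Hölder's inequality to (2), for any constant $R_0$,

$$\mathbb E\|\hat g\|^2\le Cd^2\|R-R_0\|_{L^3(\gamma)}^2.\tag{8}$$

### A.1. Proof of geodesic convexity

**Proof of Proposition 1** The entropy is affine in $t$, so it suffices to treat each term of (1). By rotation invariance of $z$, we may take $Y=\mathrm{diag}(y)$.

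The function $s\mapsto\mathbb EU_0(S\,\mathrm{diag}(s)z)$ is convex and even in each coordinate. It is therefore nondecreasing in each $s_j\ge0$. Substituting the convex functions $s_j=e^{ty_j}$ gives a convex function of $t$.

For a term $\phi(N)$, let $\mathcal K=\{z:N(Sz)\le1\}$. The (B)-theorem (Cordero-Erausquelin et al., 2004) states that for symmetric convex $\mathcal K$, the function

$$(u_1,\dots,u_d)\mapsto\gamma\big(\mathrm{diag}(e^{u_1},\dots,e^{u_d})\,\mathcal K\big)$$

is log-concave. Unbounded sets are covered by intersecting with balls and taking limits. Consequently

$$\Phi(t,u)=\Pr\big(\log N(Se^{tY}z)\le u\big)=\gamma(e^{uI-tY}\mathcal K)$$

is jointly log-concave in $(t,u)$.

For $\omega\in(0,1)$, the convex set $\{\Phi\ge\omega\}$ is the epigraph of the finite quantile $u_\omega(t)=\min\{u:\Phi(t,u)\ge\omega\}$. So $u_\omega$ is convex. Finally,

$$\mathbb E\,\phi(N(Se^{tY}z))=\int_0^1\phi\big(e^{u_\omega(t)}\big)\,d\omega,$$

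and each integrand is a convex nondecreasing function of a convex function. $\square$

### A.2. Proofs for the moment and growth constants

**Proof of Lemma 1** Let $W=N(\theta-m_*)$ with $\theta\sim q$, and choose $r_0$ with $\Pr(W\le r_0)=2/3$. Borell's lemma (1974), valid for any log-concave law and any seminorm, gives $\Pr(W>tr_0)\le2^{-t/2}$ for $t\ge1$.

Let $f\ge0$ be nondecreasing with $f(2r)\le Df(r)$, where $D\ge1$. Then $f(tr_0)\le Dt^{\log_2D}f(r_0)$ for $t\ge1$. Hence

$$\|f(W)\|_{L^4}\le C_Df(r_0)\le3C_D\,\mathbb Ef(W).$$

Apply this to $\phi_i$, to $1+\phi_i$ (with $D+1$), and to $r^2$ for the three parts respectively. Then sum by Minkowski's inequality. $\square$

**Proof of Lemma 2** Take $m_*=0$ and $S_*S_*^\top=\Sigma_*$. We show that each term $V$ of (1) has a matrix $G_V\succeq0$ such that, for all symmetric $Y$,

$$\mathbb EV(S_*e^Yz)\ge\mathbb EV(S_*z)+\alpha^{-1}\mathrm{tr}\big(G_V(e^{\alpha Y}-I)\big).\tag{9}$$

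For $V=U_0$, let $G_V$ be the gradient at $I$ of the convex function $T\mapsto\mathbb EU_0(S_*Tz)$ on symmetric matrices. It is positive semidefinite because Gaussian averages of a convex function increase with the covariance. Then (9) follows from convexity and $e^Y-I\succeq(e^{\alpha Y}-I)/\alpha$.

Let $V=\phi(\|A\cdot\|)$. A matrix and its transpose have the same nonzero singular values. So $\|AS_*e^Yz\|$ has the law of $\|e^Y\xi\|$, where $\xi=S_*^\top A^\top z'$ and $z'$ is standard normal. Write $\xi=rv$ with $\|v\|=1$. Convexity of $\phi(r^{1/\alpha})$ gives

$$\phi(r\|e^Yv\|)\ge\phi(r)+\alpha^{-1}r\phi'_+(r)\big(\|e^Yv\|^\alpha-1\big).$$

Jensen's inequality gives $\|e^Yv\|^\alpha\ge v^\top e^{\alpha Y}v$. This proves (9) with $G_V=\mathbb E[r\phi'_+(r)vv^\top]$, which is finite by the case $Y=I$.

The two sides of (9) agree at $Y=0$, so their gradients agree there. Optimality of $S_*$ then forces $\sum_VG_V=I$. For $\|Y\|\le1$,

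$$\Gamma\ge\alpha^{-1}\mathrm{tr}(e^{\alpha Y}-I-\alpha Y)\ge\tfrac\alpha3\|Y\|^2.$$

For the Student-$t$ target, change variables so that $U=\psi(\log\|\theta\|)$ with $\psi(u)=\frac{d+\nu}2\log(1+e^{2u})$. Choose $s$ so that $W=s^2\|z\|^2$ satisfies $\mathbb E\frac W{1+W}=\frac d{d+\nu}$. Then $sI$ is stationary, hence optimal by Proposition 1.

With $\bar W=\mathbb EW$, Jensen's inequality and $\mathbb EW^{-1}\le3/\bar W$ give

$$\frac d{d+\nu}\le\frac{\bar W}{1+\bar W},\qquad\frac\nu{d+\nu}=\mathbb E\frac1{1+W}\le\frac4{1+\bar W}.$$

Since $W\in[\bar W/2,2\bar W]$ with probability at least $c$,

$$\mathbb E\psi''(\log\|sz\|)=2(d+\nu)\,\mathbb E\frac W{(1+W)^2}\ge\frac{c\,d\nu}{d+\nu}.$$

Let $v_t=e^{tY}z/\|e^{tY}z\|$. Because $\psi''\le2\psi'$,

$$\frac{d^2}{dt^2}\psi(\log\|se^{tY}z\|)=\psi''\,(v_t^\top Yv_t)^2+2\psi'\big(\|Yv_t\|^2-(v_t^\top Yv_t)^2\big)\ge\psi''\,\|Yv_t\|^2.$$

For $\|tY\|\le1$, both factors on the right are within absolute multiples of their values at $t=0$. At $t=0$ they are independent, and $\mathbb E\|Yv_0\|^2=\|Y\|^2/d$. Taking expectations and integrating twice proves the claim. $\square$

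### A.3. Proofs for a known center

Positive definite matrices form a Hadamard space under $\mathrm{dist}$ (Bhatia, 2007, Chapter 6). In such a space, balls are geodesically convex and projections onto closed geodesically convex sets are nonexpansive (Bridson & Haefliger, 1999, Chapter II.2).

The set $\{\kappa^{-1}I\preceq\Sigma\preceq I\}$ is geodesically convex, by monotonicity of weighted geometric means. Eigenvalue clipping is the projection onto it, because $2\,\mathrm{dist}(\Sigma,\Sigma')\ge\|\log\Sigma-\log\Sigma'\|$ with equality for commuting matrices.

Put $X=\frac12\log(S^\top\Sigma_*^{-1}S)$, so that $\rho=\|X\|$. The next lemma follows the distance recursion of Zhang & Sra (2016), with an operator norm in the curvature term.

**Lemma 4.** *If the projection set contains $\Sigma_*$, one step of (3) satisfies*

$$\mathbb E\rho_+^2\le\rho^2-2h\Gamma+3(1+\|X\|_{\rm op})\,h^2\,\mathbb E\|\hat g_Y\|^2.$$

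*It also satisfies $\rho_+^2\le\rho^2+5(1+\|X\|_{\rm op})$ for every outcome.*

**Proof of Lemma 4** For symmetric $Y$, let $A_t=e^{-tY}e^{2X}e^{-tY}$ and $f(t)=\frac14\mathrm{tr}\log^2A_t$. This is the value of $\rho^2$ at $Se^{-tY}$. Then $f'(t)=-\mathrm{tr}(Y\log A_t)$. In an eigenbasis of $A_t$, with eigenvalues $e^{2x_i}$, the divided-difference formula for the derivative of the logarithm gives

$$f''(t)=2\sum_{i,j}(x_i-x_j)\coth(x_i-x_j)\,Y_{ij}^2.$$

Here $x\coth x$ is read as $1$ at $x=0$, and it is at most $1+|x|$. If $\|Y\|\le1$ and $t\in[0,1]$, then $|x_i|\le\|X\|_{\rm op}+1$. Since projection does not increase $\rho$,

$$\rho_+^2\le\rho^2-2\langle X,Y\rangle+(3+2\|X\|_{\rm op})\|Y\|^2,\qquad Y=\mathrm{clip}(h\hat g_Y).$$

Any multiple $Z$ of $\hat g_Y$ has rank at most two, so $|\langle X,Z\rangle|\le\sqrt2\|X\|_{\rm op}\|Z\|$. Taking $Z=Y$ proves the second claim.

For the first, take $Z=Y-h\hat g_Y$, whose norm is at most $h^2\|\hat g_Y\|^2/4$, and take expectations. It remains to note that $Se^{-X}$ is optimal, so Proposition 1 gives $\langle X,g_Y\rangle\ge\Gamma$. $\square$

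**Proof of Theorem 1**

*A global stage.* Let $b=d+\mathbb E_qU$. Using $\mathrm{KL}(q_*\|p)\le\mathrm{KL}(q_0\|p)$, (5) and $SS^\top\preceq I$, we get

$$b\le\Gamma+2d+\tfrac d2\log\kappa\le\Gamma+2d\ell.$$

By (4), $\|R\|_{L^4}\le CKb$. At $q_*$ this gives $\sigma\le CKd\ell$. In general, (8) gives $\mathbb E\|\hat g\|^2\le CK^2d^2b^2$.

For $J$ independent copies of a variable $W\ge0$, the sample mean falls below $\mathbb EW-t$ with probability at most $\exp(-Jt^2/(2\mathbb EW^2))$ (Maurer, 2003). Since $\mathbb E(d+U)^2\le4K^2b^2$, this gives $\Pr(\hat b<b/2)\le h^2$. For $h\le1/2$, Markov's inequality then gives $\Pr(b/2\le\hat b\le2b)\ge1/4$.

Condition on $\hat b$. Use the first bound of Lemma 4 when $\hat b\ge b/2$, and the second otherwise. As $1+\|X\|_{\rm op}\le\ell$,

$$\mathbb E\rho_+^2\le\rho^2-\frac h4\cdot\frac\Gamma{\Gamma+2d\ell}+C\ell K^2d^2h^2.$$

Suppose the stage starts with $\rho\le r$ and runs for $n$ steps. Sum this inequality and apply Markov's inequality. For $0<\eta\le d\ell$, an iterate drawn uniformly from the first $n$ satisfies

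$$\Pr(\Gamma>\eta)\le\frac{3d\ell}\eta\Big(\frac{4r^2}{hn}+C\ell K^2d^2h\Big).$$

This is at most $\delta$ for

$$h=\frac{c\,\delta\eta}{K^2d^3\ell^2},\qquad n=\Big\lceil\frac{CK^2d^4\ell^3r^2}{\delta^2\eta^2}\Big\rceil.\tag{10}$$

Each step costs $O(K^2\log(1/h))$ evaluations. Taking $r=\sqrt d\,\ell$, $\eta=\epsilon$ and $\delta=0.1$ proves (a).

*Restarts.* Proposition 1 extends the growth bound to $\Gamma\ge\mu\min\{\rho,\rho^2\}$ everywhere. Let $r_j=2^{-j}\sqrt d\,\ell$, and let $J=O(\log(2d\ell))$ be the first index with $r_J\le c_0/2$.

For $j=0,\dots,J-1$, run (10) from the previous output with

$$r=r_j,\qquad\eta=\mu\min\{r_{j+1},r_{j+1}^2\},\qquad\delta=\frac1{20J}.$$

A successful stage ends with $\rho\le r_{j+1}$. Since $r_j/\eta\le C/\mu$, the total cost is $\widetilde O(K^4d^4\ell^3/\mu^2)$. With probability at least $0.95$ we reach $\rho\le c_0/2$.

*The local stage.* Project onto the ball of radius $c_0/2$ around this point. The ball contains $\Sigma_*$, and $\rho\le c_0$ throughout it.

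In coordinates where $q_*=\gamma$, the current Gaussian is some $\gamma_x$ with $\|x\|=\rho$. There $\log(q/p)=P_x+\log(q_*/p)$. Lemma 3 and (8) give $\mathbb E\|\hat g\|^2\le Cd^2(\sigma^2+\rho^2)$. By Lemma 4, for an absolute $C_1\ge1$,

$$\mathbb E\rho_+^2\le\rho^2-2h\Gamma+C_1h^2d^2(\sigma^2+\rho^2).$$

Set $\epsilon'=\epsilon/60$ and $h=\min\{\mu,\epsilon'/\sigma^2\}/(C_1d^2)$. Using $\Gamma\ge\mu\rho^2$,

$$\mathbb E\rho_+^2\le\rho^2-h\Gamma+h\epsilon'\le(1-h\mu)\rho^2+h\epsilon'.$$

After $n=\lceil(h\mu)^{-1}\log(1/\epsilon')\rceil$ steps, $\mathbb E\rho^2\le2\epsilon'/\mu$. Summing the first inequality over the next $n$ steps bounds the average expected gap by $2\epsilon'/(\mu hn)+\epsilon'\le3\epsilon'$. By Markov's inequality, the output has $\Gamma\le\epsilon$ with probability at least $0.95$. Each step costs two evaluations, which proves (b).

If $p$ is Gaussian, then $\mathrm{KL}(p\|q)=\frac12\mathrm{tr}(e^{-2X}-I+2X)\le C\rho^2\le3C\,\Gamma$ on the ball. This is the forward bound stated after the theorem. $\square$

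### A.4. Proof for an unknown center

**Proof of Theorem 2** Translate so that $m_*=0$. The algorithm does not use this. Let $\mathcal L$ be the set of Gaussians $q=\mathcal N(m,SS^\top)$ with $\mathrm{KL}(q\|p)\le\Delta$.

*Bounds on $\mathcal L$.* The Donsker–Varadhan inequality and (6) give $\beta\,\mathbb E_q\log\|\theta\|\le2\Delta$. Projecting on the leading singular direction gives

$$\mathbb E_q\log\|\theta\|\ge\log\|S\|_{\rm op}+\mathbb E\log|z_1|\ge\log\|S\|_{\rm op}-1.$$

Hence $\log\|S\|_{\rm op}\le3\Delta/\beta$. Since $p=e^{-U}\sup p$, expanding the divergence gives

$$0\le\mathbb E_qU\le4\Delta+\log|\det S|.$$

Put $M=7d\Delta/\beta$. On $\mathcal L$ we thus have $\mathbb E_qU\le M$, and all singular values of $S$ lie in $[e^{-M},e^M]$. By compactness and (7), a centered global minimizer exists, and $\rho\le2M\sqrt d$ on $\mathcal L$.

By (4) and Lemma 3, some $L=CKM\ge1/c_0$ bounds the gradient and Hessian of $F_q$ on $\|x\|\le c_0$, for all $q\in\mathcal L$.

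*A small gradient implies a small gap.* We claim that for $q\in\mathcal L$,

$$\|g\|\le\frac1{16L}\quad\Longrightarrow\quad\Gamma(q)\le8LM\sqrt d\,\|g\|.\tag{11}$$

Write $S^{-1}m=rv$ with $r\ge0$ and $\|v\|=1$, and let $f(t)=\mathbb EU(S(tv+z))$. Then $f'(r)=\langle g_a,v\rangle$. Differentiating the Gaussian density twice gives

$$f''(t)=1+v^\top\nabla_YF_q\big((t-r)v,0\big)\,v.$$

Let $\tau=\min\{r,1/(4L)\}$. On $[r-\tau,r]$ we have $f''\ge1-\|g\|-L\tau\ge1/2$. By (7), $f'(r-\tau)\ge0$. Therefore $\|g\|\ge f'(r)\ge\tau/2$. This rules out $\tau=1/(4L)$, so $r\le2\|g\|$.

It follows that $F(m,S)-F(0,S)\le2L\|g\|$, and that the $Y$-gradient at $(0,S)$ has norm at most $3L\|g\|$. By Proposition 1, the gap at $(0,S)$ is at most $3L\|g\|\rho$. Adding the two bounds proves (11).

Every Gaussian lies in $\mathcal L$ for some $\Delta$, so (11) shows that every stationary point is optimal.

*The algorithm.* Let $\eta=\epsilon/(32LM\sqrt d)$. At each iteration, form a minibatch average $\bar g$ of (2). Stop if $\|\bar g\|\le\eta$. Otherwise move to $(m+Sa,Se^Y)$, where

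$$(a,Y)=-\frac\eta{2L}\cdot\frac{\bar g}{\|\bar g\|}.$$

Suppose $\|\bar g-g\|\le\eta/4$ at every iteration. Then each move decreases $F$ by at least

$$\frac{3\eta^2}{8L}-\frac{\eta^2}{8L}=\frac{\eta^2}{4L}.$$

The iterates stay in $\mathcal L$, and the algorithm stops within $n=\lceil4L\Delta/\eta^2\rceil+1$ iterations. At that point $\|g\|\le2\eta$, so (11) gives $\Gamma\le\epsilon$.

On $\mathcal L$, (8) gives $\mathbb E\|\hat g\|^2\le Cd^2L^2$. By Chebyshev's inequality and a union bound, batches of size $Cnd^2L^2/\eta^2$ achieve the assumed accuracy throughout with probability at least $0.9$. We cap the run at $n$ iterations. $\square$

## B. Proof of the lower bound

Hiding a better minimum among exponentially many candidates is a standard device (see Ma et al., 2019), and Park et al. (2026) hide a cap of a ball in a Gaussian VI problem. Here the failure of scale-convexity supplies the candidates, and a perturbed norm favors one of them. Constants in this appendix may depend on $\phi$.

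**Proof of Theorem 3**

*A block with two optima.* For $z$ standard normal in $\mathbb R^k$, let $\psi_k(u)=\mathbb E\phi(e^u\|z\|)$. The profile is nonconstant and of polynomial growth, so $\psi_k$ is smooth and strictly increasing. As $k\to\infty$, $\psi_k(u-\frac12\log k)\to\phi(e^u)$ pointwise. Hence some $\psi_k$ is not convex. Fix this $k$.

Choose $u_1<u_2$ with $\psi_k'(u_1)>\psi_k'(u_2)$. Then choose $\lambda>0$ so small that $\lambda e^{2u_2}<1$ and

$$\frac{\psi_k'(u_1)}{1-\lambda e^{2u_1}}>\frac{\psi_k'(u_2)}{1-\lambda e^{2u_2}}.\tag{12}$$

For $w\ge0$, consider centered Gaussian VI on $\mathbb R^k$ with potential $\frac\lambda2\|\theta\|^2+w\phi(\|\theta\|)$. Minimizers exist by coercivity. We claim that for some $w>0$ there are two.

Suppose instead that the minimizer is always unique. By rotation invariance its covariance is $e^{2u(w)}I$, where $u(w)$ uniquely minimizes

$$w\psi_k(u)+\tfrac{\lambda k}2e^{2u}-ku.$$

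Uniqueness and coercivity make $u(w)$ continuous. Since $\psi_k$ is strictly increasing, $u(w)$ is nonincreasing and tends to $-\infty$. Also $u(0)=-\frac12\log\lambda>u_2$.

So there are $w_1>w_2>0$ with $u(w_i)=u_i$. By stationarity, (12) reads $k/w_1>k/w_2$, a contradiction. Fix $w$ with two optimal covariances $\Sigma_+\ne\Sigma_-$.

*The reference target.* Let

$$U_\circ(\theta)=\tfrac\lambda2\|\theta\|^2+w\sum_{j=1}^n\phi(\|\theta_j\|),\qquad\mathcal F_\circ(q)=\mathbb E_q[U_\circ+\log q].$$

Let $\mathcal F_\circ^*$ be the minimum over Gaussians, which is $n$ times a constant. By (7) and subadditivity of entropy, it is attained by $q_s=\bigotimes_j\mathcal N(0,\Sigma_{s_j})$ for every $s\in\{\pm1\}^n$.

*The perturbed norm.* Since $\Sigma_+\ne\Sigma_-$, we can choose a unit vector $v$ and a sign so that $\chi(y)=\pm\cos\langle v,y\rangle$ satisfies

$$4\tau:=\mathbb E_{\mathcal N(0,\Sigma_+)}\chi-\mathbb E_{\mathcal N(0,\Sigma_-)}\chi>0.$$

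Put $r^2=\frac12\mathrm{tr}(\Sigma_++\Sigma_-)$. On the unit sphere of $\mathbb R^d$, define

$$Q_s(x)=\frac1n\sum_js_j\,\chi(r\sqrt n\,x_j),\qquad T_s=\{x:Q_s(x)\ge\tau\}.$$

The function $Q_s$ is even and $r$-Lipschitz. Extend it to $\theta\ne0$ by $Q_s(\theta)=Q_s(\theta/\|\theta\|)$.

Fix $\delta\in(0,1]$ with $r\sqrt{2\delta}\le\tau/2$. Let $N_s$ be the norm whose unit ball is the convex hull of the Euclidean unit ball and $(1+\delta)T_s$. Define $U_s$ and $\mathcal F_s$ by replacing $\frac\lambda2\|\theta\|^2$ with $\frac\lambda2N_s(\theta)^2$. We have $\|\theta\|/(1+\delta)\le N_s(\theta)\le\|\theta\|$, with equality on the left when $Q_s(\theta)\ge\tau$.

If $\|x\|=1$ and $N_s(x)<1$, some generator of the hull has inner product greater than $1$ with $x$. Thus some $y\in T_s$ has $\langle x,y\rangle>1/(1+\delta)$. This gives $\|x-y\|<\sqrt{2\delta}$ and $Q_s(x)\ge\tau/2$. Consequently

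$$U_s=U_\circ\quad\text{on the open set }\{\theta\ne0:Q_s(\theta)<\tau/2\}.\tag{13}$$

*The optimum decreases.* Draw $s$ uniformly and then $\theta\sim q_s$. By the law of large numbers, $\|\theta\|^2/n\to r^2$ and $\frac1n\sum_js_j\chi(\theta_j)\to2\tau$ in probability. The latter average differs from $Q_s(\theta)$ by at most $\big|r-\|\theta\|/\sqrt n\big|$.

So with probability $1-o(1)$ over $s$, the event $\{Q_s\ge\tau,\ \|\theta\|^2\ge r^2n/2\}$ has $q_s$-probability at least $1/2$. For such $s$ and a constant $c_1>0$,

$$\min_q\mathcal F_s(q)\le\mathcal F_s(q_s)\le\mathcal F_\circ^*-c_1n.\tag{14}$$

*The algorithm misses it.* Run the algorithm on $U_\circ$. Its queries and its output $\hat q$ are independent of $s$. For every fixed $\theta\ne0$, Hoeffding's inequality gives

$$\Pr_s\big(Q_s(\theta)\ge\tau/2\big)\le\eta^2,\qquad\eta=e^{-n\tau^2/16}.$$

Take $c$ so small that $e^{cd}\le1/\eta$. By (13) and a union bound, the run on $U_s$ with the same randomness is identical with probability at least $1-\eta$.

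By Markov's inequality, with probability at least $1-\eta$ we also have

$$\mathbb E_{\hat q}\big[\|\theta\|^2\mathbf 1\{Q_s\ge\tau/2\}\big]\le\eta\,\mathbb E_{\hat q}\|\theta\|^2.$$

Gibbs' inequality gives $\mathcal F_\circ(q)\ge\frac\lambda4\mathbb E_q\|\theta\|^2-Cd$ for every Gaussian $q$. Hence

$$\mathcal F_s(\hat q)\ge\mathcal F_\circ(\hat q)-\tfrac{\lambda\eta}2\mathbb E_{\hat q}\|\theta\|^2\ge(1-2\eta)\mathcal F_\circ^*-2C\eta d=\mathcal F_\circ^*-o(1).$$

Together with (14), the output has gap at least $c_1n/2$ with probability $1-o(1)$. Averaging over $s$ gives a fixed target on which this holds with probability at least $0.9$. Decrease $c$ so that $cd\le c_1n/2$.

*The remaining hypotheses.* Lemma 1 gives $K=O(1)$. The bound $U_s\ge\frac\lambda8\|\theta\|^2$ shows that $\int e^{-U_s}$ and $\int\|\theta\|e^{-U_s}$ are at most $e^{Cd}$. The bound $\mathbb E_\gamma U_s\le Cd$ and Gibbs' inequality give $\int e^{-U_s}\ge e^{-Cd}$. These bounds imply (6) with $q_0=\gamma$, $\beta=1$ and $\Delta=O(d)$. $\square$
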